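# Two Deviations Suffice: The Limits of Pessimism-Free Offline Learning in KL-Regularized Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when KL regularization can replace pessimism in offline two-player zero-sum Markov games with a Bellman-complete value class. Let $\eta$ be the inverse regularization strength, $B$ the range of the values, and $n$ the number of trajectories. Suppose the data cover *two-block deviations*, in which one player leaves the equilibrium and then the other does. Then plain regularized fitted Q-iteration has duality gap of order $(\eta+\eta^2)/n$, for every $\eta$ and every reference policy. For large $\eta$, no algorithm improves this dependence by more than logarithmic factors, even if any number of blocks is covered. Under unilateral coverage, measured relative to the value class, the minimax rate jumps to $e^{\eta B}/n$ up to polynomial factors, and the same algorithm attains it. Under the stronger density-ratio and $D^2$ forms of unilateral coverage, this algorithm still needs exponentially many samples.

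## 1 Introduction

Offline learning in a zero-sum Markov game asks for a strategy that no opponent can exploit, using only logged play. The standard data requirement is *unilateral concentrability*: the log covers all play in which one player deviates while the other follows the equilibrium (Cui and Du, 2022). The standard algorithms are pessimistic and penalize poorly supported estimates.

Zhang et al. (2026) found that one-step KL-regularized games need no pessimism. Solving the least-squares estimate of the game gives a gap of order $(\eta+\eta^3)/n$ under unilateral coverage. Chen et al. (2026) proposed that the same holds in Markov games, for a fitted Q-iteration method called ROSE. Their theorem assumes
$$\eta\le \frac{1}{4H^2\,(1+\eta^{-1}\log(1/\alpha))},$$
where $H$ is the horizon and $\alpha$ is the smallest positive reference probability. This rearranges to $\eta+\log(1/\alpha)\le 1/(4H^2)$, which forces $\alpha>1/2$. Both reference policies are then deterministic and are themselves the equilibrium. The theorem therefore leaves the multi-step question open for every nontrivial reference.

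One use of this condition in their proof is to discard trajectories along which the identity of the deviating player changes. We show that these trajectories determine the sample complexity.

**Table 1.** Duality gap for large $\eta$. We suppress coverage coefficients, logarithms, and powers of $B$ and $H$. The first row also suppresses powers of $\eta$.

| Coverage (Definition 4.1) | ROSE | Lower bound for all algorithms |
|---|---|---|
| Unilateral (one block) | $e^{\eta B}/n$ | $e^{\eta B}/n$ (Theorem 5.6) |
| $k$ blocks, $2\le k\le H$ | $\eta^2/n$ | $\eta^2/n$ (Theorem 5.8) |
| All policies | $\eta/n$ | $\eta/n$ (bandits; Zhao et al., 2025) |

Our contributions are the following.

1. **Two blocks suffice.** If one change of deviator is covered, unmodified ROSE has a $1/n$ rate that is polynomial in $\eta$ and $H$. There is no side condition and no dependence on $\alpha$ (Theorem 5.1).
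2. **One block does not.** Under unilateral coverage every algorithm needs exponentially many samples, and we identify the exact exponent (Theorems 5.1 and 5.6). ROSE also needs exponentially many samples under the coverage assumption of Chen et al., even when the reference policy generates the data (Proposition 5.7).
3. **Further blocks and pessimism give no further gain.** The factor $\eta^2$ is necessary for every algorithm and every finite number of blocks, even with trajectory data and bounded density ratios (Theorem 5.8).

## 2 Related Work

**Offline Markov Games.** Classical error propagation for zero-sum games uses coverage of all policies (Pérolat et al., 2015). Pessimism gives $n^{-1/2}$ rates under unilateral coverage in tabular and linear games (Cui and Du, 2022; Zhong et al., 2022). Zhang et al. (2023) treat general classes, with a class-dependent coverage coefficient in the style of Xie et al. (2021). They assume closure under the evaluation operators of all candidate policies. Like Chen et al. (2026), we assume closure only under the regularized minimax operator.

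**KL-regularized Objectives.** Our four-law identity is a trajectory-level form of the skew-symmetry cancellation of Zhang et al. (2026). It comes from keeping the KL terms that are dropped in the saddle-point non-expansion lemma of Chen et al. For tabular MDPs, Hao et al. (2026) prove a pessimism-free fast rate with a factor $e^{\eta H(H+1)}$. A. Liu (2026) uses KL divergences between trajectory laws and shows that the plug-in method can fail under single-policy coverage. That failure does not transfer to our question, because unilateral coverage of a one-player game already covers every policy.

**Lower Bounds for Value-Based Learning.** H. Liu et al. (2026) show that optimal-value completeness and single-policy coverage are insufficient in unregularized MDPs, and obtain an $n^{-1/2}$ rate with regularization. Theorem 5.8 adapts their device of a state whose value is known but whose best action is not. It also uses the hidden partitions of Foster et al. (2022) and a resampling action inspired by Jia et al. (2024). Theorem 5.6 uses a different mechanism, which requires two players and several steps.

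## 3 Preliminaries

### 3.1 Regularized Zero-Sum Markov Games

A game has a countable state space, finite action sets, horizon $H$, initial distribution $\rho$, kernels $P_h$, and rewards $r_h\in[0,1]$. Player 1 chooses $a$ and maximizes. Player 2 chooses $b$ and minimizes. We write $z_h=(s_h,a_h,b_h)$.

Fix $\eta>0$ and reference policies $\pi^{\rm ref}_1,\pi^{\rm ref}_2$. At a given step and state, a payoff matrix $G$ defines
$$\Phi_G(p_1,p_2)=p_1^\top Gp_2-\eta^{-1}\mathrm{KL}(p_1\|\pi_1^{\rm ref})+\eta^{-1}\mathrm{KL}(p_2\|\pi_2^{\rm ref}).$$
Strategies in this objective, including learned policies and best responses, are supported within the references. The objective has a unique saddle point $(p_1^G,p_2^G)$, and its value $\mathrm{val}(G)$ lies in $[\min G,\max G]$. The saddle strategies are Gibbs distributions with the same supports as the references. They satisfy
$$\begin{aligned}\Phi_G(p_1,p_2^G)&=\mathrm{val}(G)-\eta^{-1}\mathrm{KL}(p_1\|p_1^G),\\ \Phi_G(p_1^G,p_2)&=\mathrm{val}(G)+\eta^{-1}\mathrm{KL}(p_2\|p_2^G).\end{aligned}\tag{1}$$

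### 3.2 Values and the Duality Gap

Let $\mathcal T_hV=r_h+P_hV$ and $V_f(s)=\mathrm{val}(f(s,\cdot,\cdot))$. All values vanish at step $H+1$. A Markov policy pair $\pi$ has values $Q_h^\pi=\mathcal T_hV^\pi_{h+1}$ and $V_h^\pi=\Phi_{Q_h^\pi}(\pi_{h,1},\pi_{h,2})$.

The equilibrium $\pi^*$ plays the saddle point of $Q_h^*=\mathcal T_hV^*_{h+1}$ at every state, where $V_h^*=V_{Q_h^*}$. Writing $V(\rho)=\mathbb E_\rho V_1(s_1)$, the duality gap is
$$\mathrm{Gap}(\hat\pi)=\max_{\pi_1}V^{\pi_1,\hat\pi_2}(\rho)-\min_{\pi_2}V^{\hat\pi_1,\pi_2}(\rho).$$

### 3.3 Offline Data and Function Approximation

The learner observes $n$ independent trajectories of a behavior policy. Rewards carry independent, centered, 1-sub-Gaussian noise. Let $\mu_h$ be the law of $z_h$ in the data.

The learner has finite classes $\mathcal Q_h$ of functions with values in $[0,B]$, where $B\ge1$. The usual choice is $B=H$. Put $\mathcal Q_{H+1}=\{0\}$ and $|\mathcal Q|=\max_h|\mathcal Q_h|$.

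**Assumption 3.1 (Completeness).** For every $h$ and every $f\in\mathcal Q_{h+1}$, we have $\mathcal T_hV_f\in\mathcal Q_h$.

In particular, $Q_h^*\in\mathcal Q_h$.

## 4 Method: Fitted Q-Iteration under Alternating Deviations

### 4.1 Algorithm Description

We analyze ROSE (Chen et al., 2026) without modification. For $h=H,\dots,1$, it does the following.

1. Choose $\hat Q_h\in\mathcal Q_h$ by least-squares regression of the observed reward plus $\hat V_{h+1}(s_{h+1})$ on $z_h$.
2. Let $\hat\pi_h(\cdot|s)$ be the saddle point for $\hat Q_h(s,\cdot,\cdot)$, and set $\hat V_h=V_{\hat Q_h}$.

### 4.2 A Hierarchy of Coverage Conditions

**Definition 4.1.** Let $\Pi^{(k)}$ be the set of Markov policy pairs for which $\{1,\dots,H\}$ splits into at most $k$ intervals, on each of which one fixed player follows $\pi^*$. Let $\Pi^{(\infty)}$ contain all pairs. The coefficient $C_k$ is the least $C\ge1$ such that
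$$\mathbb E^\pi[(f-g)^2(z_h)]\le C\,\mathbb E_{\mu_h}[(f-g)^2]\quad\text{for all }h,\ \ f,g\in\mathcal Q_h,\ \ \pi\in\Pi^{(k)}.$$

The set $\Pi^{(1)}$ consists of the unilateral deviations. Two familiar coefficients bound $C_k$ from above.

- The density ratio $C_k^{\rm dens}$ is the supremum of $\Pr^\pi(z_h=z)/\mu_h(z)$ over $h$, $z$ and $\pi\in\Pi^{(k)}$.
- The $D^2$ coefficient $C_k^{D}$ is the supremum of $\mathbb E^\pi\big[\sup_{f,g}(f-g)^2(z_h)/\mathbb E_{\mu_h}(f-g)^2\big]$ over $h$ and $\pi\in\Pi^{(k)}$, or $1$ if that is larger.

Here $0/0=0$ and $c/0=\infty$ for $c>0$. Chen et al. assume a bound on $C_1^D$ and use it only through the inequality defining $C_1$. If every class has at most two elements, then $C_k^D=C_k$.

The second block arises as follows. After Player 1 deviates, Player 2 must respond well at a state that equilibrium play rarely visits. To do so it must rank its own alternatives there, and these are second deviations. Their values depend on later choices of Player 1, so one might expect the requirement to keep growing with $H$. Our analysis shows that it stops at two.

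## 5 Theoretical Analysis

### 5.1 Statistical Efficiency

Put $\varepsilon_n=32B^2\log(H|\mathcal Q|^2/\delta)/n$.

**Theorem 5.1.** *Suppose Assumption 3.1 holds. For every $\eta>0$ and all reference policies, with probability at least $1-\delta$, ROSE satisfies*
$$\mathrm{Gap}(\hat\pi)\le\Big[4\eta H^2C_1+16\eta^2BH^4\min\big\{C_2,\ 4(1+\eta B)e^{\eta B}C_1\big\}\Big]\varepsilon_n .$$
*On the same event, $\mathrm{Gap}(\hat\pi)\le2\eta H^2C_\infty\varepsilon_n$.*

With $B=H$, the two-block bound is $\widetilde O((\eta H^4+\eta^2H^7)C_2\log|\mathcal Q|/n)$. The unilateral bound is polynomial for $\eta\le1/H$. For $\eta\le1/H^2$ it gives the rate $\widetilde O(\eta H^5C_1\log|\mathcal Q|/n)$ stated by Chen et al., now for arbitrary references. The proof also shows that the gap never exceeds $2HB$, so $\delta=1/n$ gives bounds in expectation.

*Proof Sketch.* Define the residuals and their sums
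$$e_h=\hat Q_h-\mathcal T_h\hat V_{h+1},\qquad S_h=\sum_{t\ge h}e_t(z_t).$$
Least squares gives $\mathbb E_{\mu_h}e_h^2\le\varepsilon_n$ for all $h$, on an event $\mathcal E$ of probability at least $1-\delta$.

Start the game at any $(h,s)$. Let $\mathbb P_*$, $\hat{\mathbb P}$, $\mathbb P_1$, $\mathbb P_2$ be the trajectory laws of $\pi^*$, $\hat\pi$, $(\hat\pi_1,\pi_2^*)$, $(\pi_1^*,\hat\pi_2)$, respectively. Put
$$K_*=\sum_{i=1}^2\mathrm{KL}(\mathbb P_i\|\mathbb P_*),\qquad \hat K=\sum_{i=1}^2\mathrm{KL}(\mathbb P_i\|\hat{\mathbb P}).$$

**Lemma 5.2 (Four-Law Identity).** *For every starting point $(h,s)$,*
$$K_*+\hat K=\eta\,(\mathbb E_1S_h-\mathbb E_2S_h)\le2\eta^2\,(\mathbb E_1S_h^2+\mathbb E_2S_h^2).$$

Only deviations that are unilateral from $(h,s)$ onward appear on the right. We apply the identity at states reached by a first deviation. Define
$$\kappa_h(s)=\sum_{i=1}^2\mathrm{KL}\big(\pi^*_{h,i}(\cdot|s)\,\|\,\hat\pi_{h,i}(\cdot|s)\big),\qquad \Gamma=\sup_{\pi\in\Pi^{(1)}}\sum_h\mathbb E^\pi\kappa_h(s_h).$$

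**Lemma 5.3 (Stability after a Deviation).** *On $\mathcal E$,*
$$\Gamma\le4\eta^2H^3\min\{C_2,\ 4(1+\eta B)e^{\eta B}C_1\}\,\varepsilon_n.$$

**Lemma 5.4 (From Stability to the Gap).** *On $\mathcal E$,*
$$\mathrm{Gap}(\hat\pi)\le\min\{4\eta H^2C_1\varepsilon_n+4HB\,\Gamma,\ \ 2\eta H^2C_\infty\varepsilon_n\}.$$

The last two lemmas give the theorem. Full proofs are in Appendix A, which also shows what unilateral coverage achieves without the exponential factor.

**Corollary 5.5.** *On $\mathcal E$, we have $|\hat V(\rho)-V^*(\rho)|\le H\sqrt{C_1\varepsilon_n}$. The squared Hellinger distance between the trajectory laws of $\hat\pi$ and $\pi^*$ is at most $4\eta^2H^2C_1\varepsilon_n$.*

### 5.2 Unilateral Coverage Is Exponentially Hard

A *family* is a finite set of games that satisfy Assumption 3.1 and share their states, actions, references, behavior policy and classes. The learner knows the family and may randomize. Below, $c>0$ is an absolute constant.

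**Theorem 5.6.** *Let $\eta B\ge30$, $H\ge\lceil B\rceil+4$ and $C\ge8$. Let $n,J\ge1$ and $m\in[8,\eta B]$ be integers. There is a family with $C_1\le C$ and $\log|\mathcal Q|\le J\eta B$ on which every learner has, for some member,*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge c\,\frac Bm\min\Big\{1,\ \frac{CJ\,e^{\eta B(1-4/m)}}{m^3n}\Big\}.$$

With $m=8$, the gap stays of order $B$ until $n$ is of order $CJe^{\eta B/2}$. With $m=\lfloor\eta B\rfloor$, the bound is at least a constant times
$$\min\Big\{\frac1\eta,\ \frac{CJe^{\eta B}}{\eta^4B^3n}\Big\}.$$
The exponent $\eta B$ in Theorem 5.1 is therefore exact.

*Proof Sketch.* Player 1 may challenge Player 2 to identify the true hypothesis in a short list. In equilibrium Player 2 almost always succeeds, so challenges are exponentially rare. Each false hypothesis appears in exponentially few lists. Hence all hypotheses nearly agree under unilateral play, and nearly uninformative data meet the coverage condition. A learned Player 2 must guess, so challenging it is profitable. See Appendix B.2.

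For ROSE itself, exponential hardness persists under the stronger coefficients.

**Proposition 5.7.** *Let $\eta B\ge16$ and $H\ge\lceil B\rceil+2$. There is a game with deterministic transitions that satisfies Assumption 3.1, in which the reference policy generates the data, $|\mathcal Q|=2$, and $C_1^{\rm dens},C_1^D\le5$. In this game, for all $4\le n\le e^{\eta B/4}/8$, ROSE has gap at least $B/16$ with probability at least $2/5$.*

### 5.3 Optimality beyond One Block

**Theorem 5.8.** *Let $\eta$ exceed an absolute constant, and let $B=1$, $H\ge\lceil2\log_2\eta\rceil+3$, $C\ge32$ and $n,J\ge1$. There is a family with $|\mathcal Q|\le2^J$ and $C_k^{\rm dens}\le C$ for every finite $k$, on which every learner has, for some member,*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge c\min\Big\{1,\ \frac{\eta^2CJ}{n\log^2\eta}\Big\}.$$
*If $J=1$, then also $C_k^D\le C$.*

At the smallest permitted horizon, this matches Theorem 5.1 up to logarithms in $\eta$, $C$, $\log|\mathcal Q|$ and $n$ simultaneously. It also shows that regularization is necessary in this model. No sample bound that is polynomial in the other parameters holds uniformly in $\eta$.

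*Proof Sketch.* Each player's first action has a hidden advantage of order $\log\eta/\eta$. If both miss it, play reaches a state with the usual value, where Player 2's best action cannot be learned from the data. Hidden intermediate states conceal the route, so the learner must detect the small advantage directly. See Appendix B.4.

## 6 Discussion

**Outcomes and Threats.** By Corollary 5.5, unilateral data reveal the equilibrium outcome at polynomial cost. By Theorem 5.6, they need not reveal the responses to deviations that sustain it. This resembles the distinction between self-confirming and Nash equilibrium (Fudenberg and Levine, 1993). The distinction disappears when $H=1$, where $C_1=C_2$, which explains the positive result of Zhang et al. (2026).

**The Cost of the Second Block.** Suppose each player has $A$ actions. Collect data by picking one of the $2H$ two-block patterns at random and letting the current deviator act uniformly. Then $C_2^{\rm dens}\le2HA^H$. In the game whose state is the full action history, summing over leaves shows that every data distribution has $C_1^{\rm dens}\ge A^H$ and $C_\infty^{\rm dens}\ge A^{2H}$. In that game the second block costs at most a factor $2H$, while covering all policies costs a factor $A^H$.

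**Limitations.** We do not match the powers of $H$. Theorem 5.6 concerns the class-dependent coefficient $C_1$. It does not rule out pessimistic methods under bounded $C_1^D$ or $C_1^{\rm dens}$, or under stronger completeness assumptions.

## 7 Conclusion

Under minimax Bellman completeness, KL regularization replaces pessimism once the data cover one change of the deviating player. Without that change the minimax cost is exponential in $\eta B$, and covering more changes does not improve the rate. Regularized fitted Q-iteration is optimal in both regimes, up to the factors stated above. The corresponding question for partially observable games remains open.

## References

- Chen, C., Zhang, Y., Liu, X., Xie, Z., Liu, S. D., and Jiang, N. (2026). Offline two-player zero-sum Markov games with KL regularization. arXiv:2605.13025.
- Cui, Q. and Du, S. S. (2022). When are offline two-player zero-sum Markov games solvable? NeurIPS.
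- Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. COLT.
- Fudenberg, D. and Levine, D. K. (1993). Self-confirming equilibrium. Econometrica.
- Hao, Y., Jiang, G., and Qiu, S. (2026). Fast rates for offline Q-learning with KL regularization. arXiv:2610.18839.
- Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. COLT.
- Liu, A. (2026). Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603.
- Liu, H., Snyder, B., and Wei, C.-Y. (2026). On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
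- Pérolat, J., Scherrer, B., Piot, B., and Pietquin, O. (2015). Approximate dynamic programming for two-player zero-sum Markov games. ICML.
- Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P., and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. NeurIPS.
- Zhang, Y., Bai, Y., and Jiang, N. (2023). Offline learning in Markov games with general function approximation. ICML.
- Zhang, Y., Chen, C., and Jiang, N. (2026). Beyond pessimism: Offline learning in KL-regularized games. arXiv:2604.06738.
- Zhao, H., Ye, C., Gu, Q., and Zhang, T. (2025). Sharp analysis for KL-regularized contextual bandits and RLHF. NeurIPS.
- Zhong, H., Xiong, W., Tan, J., Wang, L., Zhang, T., Wang, Z., and Yang, Z. (2022). Pessimistic minimax value iteration: Provably efficient equilibrium learning from offline datasets. ICML.

## Appendix A: Proof of Statistical Efficiency (Theorem 5.1)

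Write $\mathrm{Hel}^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. The distance $\mathrm{Hel}$ is a metric, and $\mathrm{Hel}^2\le\mathrm{KL}$. Cauchy–Schwarz gives
$$|\mathbb E_PX-\mathbb E_{P'}X|\le\mathrm{Hel}(P,P')\sqrt{2\mathbb E_PX^2+2\mathbb E_{P'}X^2}.\tag{2}$$
Such changes of measure are standard; see Foster et al. (2021).

### A.1 The Regression Event

Fix $h$, $g\in\mathcal Q_{h+1}$ and $f\in\mathcal Q_h$. Let $u=f-\mathcal T_hV_g$, so $|u|\le B$. Given $z_h$, the noise $\zeta$ in the regression target built from $V_g$ is centered and sub-Gaussian, with variance proxy $1+B^2/4\le2B^2$.

On one sample, the excess loss of $f$ over $\mathcal T_hV_g$ is $X=u^2-2u\zeta$. Hence
$$\mathbb E\,e^{-X/(8B^2)}\le\mathbb E_{\mu_h}e^{-u^2/(16B^2)}\le1-\frac{\mathbb E_{\mu_h}u^2}{32B^2}.$$
The total excess loss is therefore nonpositive with probability at most $\exp(-n\mathbb E_{\mu_h}u^2/(32B^2))$. By completeness, every empirical minimizer has nonpositive total excess loss. A union bound over $(h,f,g)$ gives $\Pr(\mathcal E)\ge1-\delta$.

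Each $e_t$ is a difference of two members of $\mathcal Q_t$. Thus $|S_h|\le HB$. On $\mathcal E$, every $\pi\in\Pi^{(k)}$, including one that depends on the data, satisfies
$$\mathbb E^\pi e_t^2\le C_k\varepsilon_n,\qquad\mathbb E^\pi S_h^2\le H^2C_k\varepsilon_n.\tag{3}$$

### A.2 Proof of Lemma 5.2 and Corollary 5.5

Let $\Delta_t=\hat Q_t-Q_t^*=e_t+P_t(\hat V_{t+1}-V^*_{t+1})$. At a fixed state, evaluate $\Phi_{\hat Q_t}-\Phi_{Q_t^*}$ at $(\hat\pi_1,\pi_2^*)$ and at $(\pi_1^*,\hat\pi_2)$. The reference terms cancel, and (1) gives
$$\begin{aligned}\hat V_t-V_t^*&=\mathbb E_{\hat\pi_1\times\pi_2^*}\Delta_t-\eta^{-1}\big[\mathrm{KL}(\hat\pi_1\|\pi_1^*)+\mathrm{KL}(\pi_2^*\|\hat\pi_2)\big],\\ \hat V_t-V_t^*&=\mathbb E_{\pi_1^*\times\hat\pi_2}\Delta_t+\eta^{-1}\big[\mathrm{KL}(\hat\pi_2\|\pi_2^*)+\mathrm{KL}(\pi_1^*\|\hat\pi_1)\big].\end{aligned}\tag{4}$$
Unroll the first line under $\mathbb P_1$ and the second under $\mathbb P_2$. The chain rule for KL gives
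$$\begin{aligned}(\hat V_h-V_h^*)(s)&=\mathbb E_1S_h-\eta^{-1}\big[\mathrm{KL}(\mathbb P_1\|\mathbb P_*)+\mathrm{KL}(\mathbb P_1\|\hat{\mathbb P})\big]\\&=\mathbb E_2S_h+\eta^{-1}\big[\mathrm{KL}(\mathbb P_2\|\mathbb P_*)+\mathrm{KL}(\mathbb P_2\|\hat{\mathbb P})\big].\end{aligned}\tag{5}$$
All terms are finite because the Gibbs likelihood ratios are bounded. Subtracting proves the identity.

Let $K=K_*+\hat K$. The triangle inequality through $\mathbb P_*$, and separately through $\hat{\mathbb P}$, gives
$$\mathrm{Hel}^2(\mathbb P_1,\mathbb P_2)\le2\min\{K_*,\hat K\}\le K.\tag{6}$$
By (2), $K\le\eta\sqrt{2K(\mathbb E_1S_h^2+\mathbb E_2S_h^2)}$. This proves the lemma.

For the corollary, take $h=1$. By (5), $\hat V_1-V_1^*$ lies between $\mathbb E_2S_1$ and $\mathbb E_1S_1$. Averaging the triangle inequalities through $\mathbb P_1$ and $\mathbb P_2$ gives $\mathrm{Hel}^2(\hat{\mathbb P},\mathbb P_*)\le K$. Average over $\rho$ and apply (3) with $k=1$. ∎

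### A.3 Proof of Lemma 5.3

**Two-block bound.** The step-$h$ terms in the chain rule for $\hat K$ sum to $\kappa_h(s)$. Lemma 5.2 therefore gives
$$\kappa_h(s)\le2\eta^2(\mathbb E_1S_h^2+\mathbb E_2S_h^2).$$
Follow $\pi\in\Pi^{(1)}$ before step $h$, and either $(\hat\pi_1,\pi_2^*)$ or $(\pi_1^*,\hat\pi_2)$ from step $h$ on. The resulting policy lies in $\Pi^{(2)}$. By (3), $\mathbb E^\pi\kappa_h\le4\eta^2H^2C_2\varepsilon_n$. Sum over $h$.

**Unilateral bound.** Fix $(h,s)$. Let $\ell_{i,t}$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_*$ on $(z_h,\dots,z_t)$, and put $R=e^{\eta B+2}$. Let $\tau$ be the first $t\ge h$ with $\max_i\ell_{i,t}>R$, or $H+1$ if there is none.

For the rest of this proof, all four laws refer to the trajectory stopped at $z_{\min(\tau,H)}$. So do $K_*$, $\hat K$ and the likelihood ratios $\ell_i$. Inequality (6) and the bound $\kappa_h(s)\le\hat K$ remain valid. Unrolling (4) only until $\tau$ gives
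$$K_*+\hat K=\eta(\mathbb E_1-\mathbb E_2)\big[Z+\Delta_\tau(z_\tau)\mathbf 1\{\tau\le H\}\big],\qquad Z=\sum_{h\le t<\tau}e_t(z_t).$$

Let $\varphi(x)=x\log x-x+1\ge0$. Then $K_*=\mathbb E_*[\varphi(\ell_1)+\varphi(\ell_2)]$, and $\varphi(x)\ge(1+\eta B)x$ for $x\ge R$. Since $|\Delta_\tau|\le B$, the term containing $\Delta_\tau$ is at most
$$\eta B\,\mathbb E_*\big[\max(\ell_1,\ell_2)\mathbf 1\{\tau\le H\}\big]\le\frac{\eta B}{1+\eta B}K_*.$$
Put $W=\mathbb E_1Z^2+\mathbb E_2Z^2$. By (2) and (6), the term containing $Z$ is at most
$$2\eta\sqrt{K_*W}\le\frac{K_*}{1+\eta B}+(1+\eta B)\eta^2W.$$
The multiples of $K_*$ cancel, leaving $\kappa_h(s)\le(1+\eta B)\eta^2W$.

On $\{t<\tau\}$ we have $\ell_{i,t}\le R$, so $W\le2RH\sum_{t\ge h}\mathbb E_*e_t^2$. A unilateral policy followed by $\pi^*$ is still unilateral. Hence (3) gives
$$\Gamma\le2e^2(1+\eta B)e^{\eta B}\eta^2H^3C_1\varepsilon_n.$$
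Since $2e^2<16$, the lemma follows. ∎

### A.4 Proof of Lemma 5.4

All trajectories now start from $\rho$, and $S=S_1$. Let $\pi_1^\dagger$ and $\pi_2^\dagger$ be the best responses to $\hat\pi_2$ and $\hat\pi_1$. Let $R_1$ and $R_2$ be the laws of $(\pi_1^\dagger,\hat\pi_2)$ and $(\hat\pi_1,\pi_2^\dagger)$. Apply (1) to $\hat Q$ and unroll:
$$\begin{aligned}V^{\pi_1^\dagger,\hat\pi_2}(\rho)&=\hat V(\rho)-\mathbb E_{R_1}S-\eta^{-1}\mathrm{KL}(R_1\|\hat{\mathbb P}),\\ V^{\hat\pi_1,\pi_2^\dagger}(\rho)&=\hat V(\rho)-\mathbb E_{R_2}S+\eta^{-1}\mathrm{KL}(R_2\|\hat{\mathbb P}).\end{aligned}$$
The two divergences sum to at least $\mathrm{Hel}^2(R_1,R_2)/2$. Summing over trajectories,
$$\mathrm{Gap}(\hat\pi)\le\sum\Big[(R_2-R_1)S-\frac{(\sqrt{R_2}-\sqrt{R_1})^2}{2\eta}\Big].$$
Each summand is at most $(R_1+R_2)|S|$. By $xy-x^2/(2\eta)\le\eta y^2/2$, it is also at most $\eta(R_1+R_2)S^2$. Therefore
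$$\mathrm{Gap}(\hat\pi)\le\sum_{i=1}^2\mathbb E_{R_i}\min\{HB,\ \eta S^2\}.\tag{7}$$
Together with (3), this proves the bound involving $C_\infty$.

Let $U_1$ and $U_2$ be the laws of the unilateral pairs $(\pi_1^\dagger,\pi_2^*)$ and $(\pi_1^*,\pi_2^\dagger)$. The chain rule gives $\mathrm{Hel}^2(U_i,R_i)\le\mathrm{KL}(U_i\|R_i)\le\Gamma$. Pointwise, $R_i\le2U_i+2(\sqrt{R_i}-\sqrt{U_i})^2$. So each term in (7) is at most
$$2\eta\,\mathbb E_{U_i}S^2+2HB\,\Gamma\le2\eta H^2C_1\varepsilon_n+2HB\,\Gamma.\qquad∎$$

## Appendix B: Proofs of the Lower Bounds

In all constructions, states are layered by step, Player 1 has actions $\{0,1\}$, and the reward noise is standard Gaussian. Unless stated otherwise, rewards are zero, references and behavior are uniform, and actions have no effect. Longer horizons are filled with zero-reward steps.

To *pay a prize* $w\in[0,B]$ means to enter a deterministic chain that pays $w/\lceil B\rceil$ on each of the next $\lceil B\rceil$ steps. Every class member equals the true value on these chains. In Bellman backups, a prize thus acts as a terminal reward $w$.

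We use throughout that $\mathrm{Gap}(\hat\pi)\ge V^{\pi_1,\hat\pi_2}(\rho)-V^*(\rho)$ for any $\pi_1$. Player 2's KL terms are nonnegative and can be dropped from this lower bound.

### B.1 Rescaling a Hard Family

**Lemma B.1.** *Suppose a family has one initial state and $C_k\le c_0$. Suppose that, under some prior, every learner with at most $n_0$ trajectories has average gap at least $g$. Then for all $C\ge2c_0$ and $n,J\ge1$ there is a family with one more step, class size at most $|\mathcal Q|^J$ and $C_k\le C$, on which every learner with $n$ trajectories has average gap at least*
$$\frac g2\min\Big\{1,\frac{CJn_0}{2c_0n}\Big\}.$$

*Proof.* Let $p$ be the displayed minimum. Take $J$ disjoint copies of the game, with parameters drawn independently from the prior. The new game starts at gate $j\in\{1,\dots,J\}$ with probability $p/J$ each, and otherwise at a zero-reward sink. At gate $j$, Player 1 enters copy $j$ or moves to the sink. The reference always enters. The behavior policy enters with probability $c_0/C$.

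Use the product classes, set to zero at the sink, and use their backups at the gates. Completeness is preserved. Any policy enters a copy at most $C/c_0$ times as often as the data do. A $k$-block policy restricts to a $k$-block policy on each copy. Hence $C_k\le C$.

The gap is at least $p/J$ times the sum of the gaps in the copies. The expected number of samples from copy $j$ is at most $n_0/2$, so there are at most $n_0$ with probability at least $1/2$. The sample counts and the other copies are independent of its parameter. Its average gap is therefore at least $g/2$. ∎

### B.2 Proof of Theorem 5.6

Set
$$u=B(1-4/m),\qquad q=e^{-\eta u},\qquad\beta=\sqrt{mq},\qquad N=\lceil1/q\rceil+1.$$
Then $m^3q\le(\eta B)^3e^{-\eta B/2}<1/100$. In particular $\beta<1/2$ and $N\ge m$. Also $N\le3e^{\eta B-4}\le e^{\eta B}$. The parameter $\theta$ is uniform on $\{1,\dots,N\}$. Player 2 has actions $\{1,\dots,m\}$.

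**The game.** There are two branches. The *list* branch has states $x$, which are ordered $m$-tuples of distinct elements of $\{1,\dots,N\}$. The *survey* branch has states $y\in\{0,1\}^N$.

- *Step 1.* The references are point masses on $a=0$ and $b=1$. The pair $(a,b)=(1,2)$ leads to a vector $y$ of independent bits, all fair except that $\Pr(y_\theta=1)=1/2+\beta$. Every other pair leads to a uniformly random list containing $\theta$.
- *Step 2.* At a list $x$, Player 1 either stops for prize $u$, or challenges, which carries $x$ to step 3. A survey state is carried to step 3 unchanged.
- *Step 3, list.* The prize is $B\,\mathbf 1\{\theta\in x,\ x_b\ne\theta\}$.
- *Step 3, survey.* Player 1's reference is the point mass on $a=0$, which gives prize $By_\theta$. Action $a=1$ gives prize $B$ with probability $1/2+\beta y_\theta$, and prize $0$ otherwise.

The behavior policy plays $(1,2)$ at step 1 and $a=1$ at step 3.

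**Completeness.** Let $f_j$ be the step-3 Q-function of game $j$, and let $g_j=\mathcal T_2V_{f_j}$. The operator $\mathcal T_2$ does not depend on $\theta$. Take $\mathcal Q_3=\{f_j\}_j$ and $\mathcal Q_2=\{g_j\}_j$. We have
$$g_j(y,\cdot,\cdot)=By_j,\qquad V_{f_j}(x)=v\,\mathbf 1\{j\in x\},\qquad v=-\eta^{-1}\log\frac{1+(m-1)e^{-\eta B}}m.$$
Note that $1\le e^{\eta v}\le m$, so $v\le u$.

The value $V_{g_j}(x)$ depends only on whether $j\in x$. Its two possible values differ by
$$\eta^{-1}\log\frac{e^{\eta u}+e^{\eta v}}{e^{\eta u}+1}\le\frac{mq}{\eta}\le B\beta.$$
In game $\theta$, the function $\mathcal T_1V_{g_j}$ depends only on whether $j=\theta$. Let $\mathcal Q_1$ consist of these two functions. They differ by exactly $B\beta$ at $(1,2)$, and by at most $B\beta$ at every other pair. Completeness now holds in every game.

**Coverage.** At step 1 the coverage ratio is at most $1$. For $i\ne j$, the bits $y_i$ and $y_j$ differ with probability $1/2$. Thus
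$$\mathbb E_{\mu_2}(g_i-g_j)^2=B^2/2,\qquad\mathbb E_{\mu_3}(f_i-f_j)^2=B^2\beta^2/2.$$
In particular, the ratio at step 2 is at most $2$.

A unilateral policy never enters the survey branch. We claim that, for each $j$, it produces a list triple $z_3$ with $f_j(z_3)\ne0$ with probability at most $\beta^2$. There are three cases.

- If $j\ne\theta$, this requires $j\in x$. That has probability $(m-1)/(N-1)\le mq$.
- If $j=\theta$ and Player 1 follows $\pi^*$, a challenge has probability at most $e^{\eta(v-u)}\le mq$.
- If $j=\theta$ and Player 2 follows $\pi^*$, it misses $\theta$ with probability at most $(m-1)e^{-\eta B}\le mq$.

Hence $\mathbb E^\pi(f_i-f_j)^2\le2B^2\beta^2$, and $C_1\le4$.

**Hardness.** Compare the data with the null law obtained by setting $\beta=0$, which does not depend on $\theta$. One trajectory has KL divergence from the null at most $2\,\mathrm{KL}(\mathrm{Ber}(\frac12+\beta)\|\mathrm{Ber}(\frac12))\le8\beta^2$. Put $n_0=1/(4m^3q)$. For at most $n_0$ trajectories, Pinsker's inequality bounds the total variation distance by $1/m$.

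Given a fresh list, the position of $\theta$ in it is uniform. With null data, the learned Player 2 therefore picks $\theta$ with probability $1/m$. With the true data it does so with probability at most $2/m$.

Let Player 1 always challenge and otherwise follow the reference. Its average return is at least $B(1-2/m)-\eta^{-1}\log2$. On the other hand, $V^*(\rho)\le\max(u,v)=u$. Since $\eta^{-1}\le B/m$, the average gap is at least $B/m$. Apply Lemma B.1 with $c_0=4$ and $g=B/m$. ∎

### B.3 Proof of Proposition 5.7

Let $\alpha=e^{-\eta B/4}<1/32$, and give both players two actions. At step 1, Player 1 stops for prize $B/2$ or challenges. After a challenge, Player 2 defends for prize $B/4$ or blunders for prize $B$. Its reference probability of blundering is $\alpha$. The behavior policy is the reference.

Let $\mathcal Q_2=\{Q_2^*,f\}$, where $f(\text{defend})=B/4+\alpha$ and $f(\text{blunder})=0$. Let $\mathcal Q_1$ consist of their two backups.

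**Coverage.** After a challenge, $V_2^*\le B/4-\eta^{-1}\log(1-\alpha)\le B/2$. So $\pi_1^*$ challenges with probability at most $\alpha/(1-\alpha)$. Also $\pi_2^*$ blunders with probability at most $\alpha$. Under a unilateral policy, each of the three outcomes is therefore at most $2/(1-\alpha)$ times as likely as in the data. An action of the deviator that has no effect contributes another factor $2$. Thus $C_1^D=C_1\le C_1^{\rm dens}\le5$.

**Failure.** With probability at least $1-2^{-n}-n\alpha/2\ge7/8$, the data contain a challenge and no blunder. Least squares then selects $f$ whenever the mean noise on the defending samples exceeds $\alpha/2$. Since $\sqrt n\,\alpha/2\le1/32$, this has conditional probability at least $0.48$. So $f$ is selected with probability at least $2/5$.

In that case $\hat\pi_2$ blunders with probability at least $1/2$. Always challenging earns at least $5B/8-\eta^{-1}\log2$, whereas $V^*(\rho)\le B/2$. The gap is at least $B/16$. ∎

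### B.4 Proof of Theorem 5.8

Set
$$L=\lceil2\log_2\eta\rceil,\qquad q=4^{-L},\qquad\gamma=\eta^{-1}\log(1/q).$$
For large $\eta$ we have $2\eta^{-1}\log2\le\gamma\le1/64$. Both players have actions $\{0,1\}$, and the behavior policy is uniform.

**The game.** After the root come layers $1,\dots,L$, each with $M$ *safe* and $M$ *unsafe* states. Layer $L+1$ has one safe and one unsafe state, whose identities are known. The unknown parameters are two bits $\theta,\omega$ and the partitions of the first $L$ layers. All are independent and uniform. Each transition selects a type and then a uniform state of that type in the next layer.

- The root reward is $r^\theta(a,b)=\frac14+\gamma(\mathbf 1\{a=\theta\}-\mathbf 1\{b=\theta\})$. The next type is unsafe exactly when $a\ne\theta$ and $b\ne\theta$.
- In layer $j\le L$, Player 1's reference is the point mass on $a=0$, which preserves the type. Action $a=1$ redraws the type, making it unsafe with probability $q2^{j-1}$.
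- The final unsafe state pays $\frac12\mathbf 1\{b\ne\omega\}$. Its regularized value is $v=-\eta^{-1}\log\frac{1+e^{-\eta/2}}2\le\eta^{-1}\log2$. The final safe state pays $v$.

**Completeness.** The last class contains the two reward functions indexed by $\omega$. Both assign value $v$ to both final states. We may therefore take each intermediate class to be the single constant $v$, and the root class to be $\{r^0+v,\ r^1+v\}$. Completeness holds for every partition.

The root game is separable. Its value is $1/4+v$, and each equilibrium strategy misses $\theta$ with probability at most $e^{-\eta\gamma}=q$.

**Coverage.** For finite $k$, every policy in $\Pi^{(k)}$ has one player following $\pi^*$ at the root. Its probability $u_j$ of being unsafe in layer $j$ satisfies $u_1\le q$ and $u_{j+1}\le u_j+q2^{j-1}$. Hence $u_j\le q2^{j-1}$.

In the data, the corresponding probabilities satisfy $u_1'=1/4$ and $u'_{j+1}=(u'_j+q2^{j-1})/2$. It follows that
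$$q2^{j-1}/4\le u_j'\le1/4,\qquad u'_{L+1}\le2^{-L}.$$
States are uniform within each type, so state ratios are at most $4$. Action ratios are also at most $4$. Thus $C_k^{\rm dens}\le16$.

**Hardness.** Consider $n'\le n_0:=1/(64\gamma^2)$ trajectories. Fix $(\theta,\omega)$ and average over the partitions. Condition on all actions, types and rewards. If no state repeats in layers $1,\dots,L$, then by symmetry the observed states of each layer form a uniform sequence of distinct states, independently across layers.

A repeat has probability at most $Ln_0^2/M$, which is at most $1/64$ for large $M$. The final unsafe state appears with probability at most $n_02^{-L}\le1/64$. So the data are within total variation $1/32$ of a law with uniform distinct intermediate states and only safe endings.

That law depends on $(\theta,\omega)$ only through the Gaussian root rewards. Replacing their means by $1/4$ changes it by at most $\sqrt{n'\gamma^2/4}\le1/16$ in total variation. The data are therefore within $1/8$ of a single law that does not depend on $(\theta,\omega)$.

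Define
$$X=\hat\pi_2(1-\theta\mid\text{root})\cdot\hat\pi_2(1-\omega\mid\text{final unsafe state}).$$
For any fixed policy, the average of $X$ over $(\theta,\omega)$ is $1/4$. Hence $\mathbb EX\ge1/8$.

Let Player 1 choose $1-\theta$ at the root and follow the reference afterwards. Its return is at least $1/4-\gamma-\eta^{-1}\log2+X/2$. Therefore
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\tfrac12\mathbb EX-\gamma-2\eta^{-1}\log2\ge\tfrac1{16}-2\gamma\ge\tfrac1{32}.$$

Apply Lemma B.1 with $c_0=16$, $g=1/32$ and $n_0=\Theta(\eta^2/\log^2\eta)$. In the resulting family the density ratio is at most $C$ inside the copies, at most $C/8$ at the gates, and at most $8$ at the sink. If $J=1$, every class has at most two elements, so $C_k^D=C_k\le C$. ∎
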